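# How Narrow Can Narrowed Intervals Be? An Exact Feasibility Threshold for the Variance of Interval Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Computing the upper bound $\overline{\sigma^2}$ on the variance of $n$ intervals $[m_i-\Delta_i,m_i+\Delta_i]$ is NP-hard. Ferson et al. showed that it becomes feasible when the intervals, narrowed by the factor $1/n$, are disjoint. We determine how far this factor can be lowered. If the intervals narrowed by $c/n$ are disjoint, then $\overline{\sigma^2}$ can be computed in quadratic time for $c\ge\sqrt5-2$, while the problem is NP-hard for every fixed $c<\sqrt5-2$.

This is one case of a dichotomy for the conditions $|m_i-m_j|\ge\varphi(\Delta_i,\Delta_j)/n$, where $\varphi$ is any continuous, symmetric, homogeneous, monotone function, possibly increased by a multiple of $|\Delta_i-\Delta_j|$. With $p=\varphi(1,0)$, the problem is solvable in polynomial time if $\varphi(2,1+p)\ge 1-p$, and NP-hard otherwise. We also show that if two (but not three) of the intervals narrowed by $c/n$ may share a point, then the problem is NP-hard for every fixed $c<1$.

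## 1 Introduction

### 1.1 Formulation of the Problem

Suppose that $n$ quantities are measured, with results $m_i$ and error bounds $\Delta_i\ge0$. All we know about the actual value $x_i$ is then that it lies in $\mathbf x_i=[m_i-\Delta_i,m_i+\Delta_i]$. The finite population average and variance,

$$\mu=\frac1n\sum_{i=1}^n x_i,\qquad \sigma^2=\frac1n\sum_{i=1}^n x_i^2-\mu^2,$$

are therefore uncertain too. We are interested in the largest possible value $\overline{\sigma^2}$ of the variance.

Since $\sigma^2$ is convex, its maximum is attained at a point $x_i=m_i+\eta_i\Delta_i$ with signs $\eta_i\in\{-1,+1\}$. Put $r_i=\Delta_i/n$. At such a point,

$$\mu=\mu_0+\sum_i\eta_ir_i,\qquad \sigma^2=V_0+2\sum_i\eta_ir_im_i-\mu^2, \tag{1.1}$$

where $\mu_0=\frac1n\sum m_i$ and $V_0=\frac1n\sum(m_i^2+\Delta_i^2)$ do not depend on the signs.

We call $r_i$ the $i$-th *radius*. For $c>0$, we call $[m_i-cr_i,m_i+cr_i]$ the $i$-th *$c$-narrowed interval*; for $c=1$ we simply say *narrowed*. Inputs are rational, and a computational step is an arithmetic operation or a comparison.

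### 1.2 For Well Separated Measurements, Feasible Algorithms Are Known

Ferson, Ginzburg, Kreinovich, Longpré, and Aviles [4] proved that computing $\overline{\sigma^2}$ is NP-hard. They also gave a quadratic-time algorithm for the case of disjoint narrowed intervals:

$$|m_i-m_j|>r_i+r_j\quad\text{for all } i\ne j. \tag{1.2}$$

Their algorithm remains quadratic if at most $\omega$ narrowed intervals share a point, for a fixed $\omega$. Rada, Černý, and Sokol [8] reduced its time to $O(n\log n+n\cdot2^\omega)$ and analyzed it on random data.

Dantsin, Kreinovich, Wolpert, and Xiang [3] proved that $O(n\log n)$ steps suffice under the weaker "no-subset" condition

$$|m_i-m_j|\ge|r_i-r_j|\quad\text{for all } i\ne j. \tag{1.3}$$

This was improved to linear time in [9]. Data produced by a bounded number of instruments are treated in [10], and a common generalization of the earlier cases is given in [1]. For general data, there is a pseudopolynomial algorithm [2].

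### 1.3 For Less Separated Measurements, Neither the Algorithms Nor the Hardness Proof Apply

The factor $1/n$ has a simple origin. If $\mu$ lies outside the $i$-th narrowed interval, then the optimal sign $\eta_i$ is forced. The algorithm of [4] enumerates the signs that are not forced.

With a smaller factor, all $n$ signs can be unforced at once. For example, let

$$r_i=4^{-i},\qquad m_i=r_i/2. \tag{1.4}$$

The $\frac14$-narrowed intervals $[r_i/4,3r_i/4]$ are disjoint, but the narrowed intervals $[-r_i/2,3r_i/2]$ form a strictly nested chain. Such data cannot even be split into a bounded number of groups, each of which has bounded overlap or satisfies (1.3).

On the other hand, all midpoints coincide in the hard instances of [4]. That proof leaves open the possibility that any $c>0$ would suffice.

### 1.4 We Need a General Notion of Separation

To find out how much separation is needed, we consider a whole class of conditions containing (1.2) and (1.3).

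**Definition.** A *separation rule* is a function of $r,r'\ge0$ of the form

$$\varphi(r,r')=\varphi_0(r,r')+\gamma\,|r-r'|,$$

where $\gamma\ge0$, and $\varphi_0\ge0$ is continuous, symmetric, non-decreasing in each argument, and homogeneous: $\varphi_0(tr,tr')=t\varphi_0(r,r')$ for $t\ge0$. Interval data are *$\varphi$-separated* if

$$|m_i-m_j|\ge\varphi(r_i,r_j)\quad\text{for all } i\ne j. \tag{1.5}$$

Let $p=\varphi(1,0)$. The rule is *strong* if

$$\varphi(2,\,1+p)\ge 1-p, \tag{1.6}$$

and *weak* otherwise.

Homogeneity says that the condition does not depend on the measuring unit. Monotonicity says that more accurate measurements are no harder to tell apart. The term with $\gamma$ lets us include (1.3).

We will show that, unless P = NP, inequality (1.6) is exactly the boundary of feasibility for these rules.

## 2 First Result: For Every Weak Rule, Computing $\overline{\sigma^2}$ Is NP-Hard

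**Theorem 2.1.** *For every weak separation rule $\varphi$, computing $\overline{\sigma^2}$ for $\varphi$-separated data is NP-hard. This remains true if all the inequalities (1.5) are strict, and if $\overline{\sigma^2}$ is only required with a fixed absolute accuracy $\varepsilon>0$.*

(The proofs are collected in Section 6.)

**Example.** The construction rests on triples like the one with radii $8,5,3$ and midpoints $1.8,\ 4.5,\ -2.7$. Here

$$8=5+3,\qquad 8\cdot1.8=5\cdot4.5+3\cdot(-2.7).$$

By (1.1), the sign patterns $(+,-,-)$ and $(-,+,+)$ give the same average and the same variance. For $\mu_0=0$, the other six patterns are strictly worse, so the triple encodes a free binary choice.

The $0.2$-narrowed intervals are $[0.2,3.4]$, $[3.5,5.5]$, and $[-3.3,-2.1]$. They are disjoint and leave a gap around $0$. We can place a much smaller copy of the triple in this gap, then another copy in its gap, and so on.

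*Comment.* The widths in our instances differ by exponentially large factors, and some such spread is needed. Suppose that $\varphi(1,1)>0$ and that all widths are positive, with ratios at most $K$. Since $\varphi(r,r')\ge\varphi(1,1)\min(r,r')$, only $O(1)$ narrowed intervals with radii in a range $[r,2r)$ can share a point. Thus $\omega=O(1+\log K)$, and the algorithm of [4] is polynomial whenever $K$ is polynomial in $n$.

## 3 Second Result: For Every Strong Rule, Computing $\overline{\sigma^2}$ Is Feasible

If $p\ge1$, then the rule is strong and $\varphi(r,r')\ge|r-r'|$, so the algorithm of [3] applies. For $p<1$ we need a new algorithm.

Our algorithm $\mathcal S$ builds lists of partial sign vectors and prunes them, in the spirit of the Nemhauser–Ullmann method for knapsack problems [7]. Its tests extend the one-variable argument of [4] to sets of variables. The swap test below is the exchange argument behind [3].

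Number the intervals so that $r_1\ge\dots\ge r_{n'}>0$ and the remaining radii are $0$. Only the first $n'$ signs matter, so all indices below are at most $n'$. For each $k$, we compute a list $L_k$ of vectors $(\eta_1,\dots,\eta_k)$. It is meant to cover the case when the optimal average lies in the window

$$W_k=[m_k-2r_k,\ m_k+2r_k].$$

The list $L_0$ consists of the empty vector. For $k=1,\dots,n'$, we put $w=2r_k$ and proceed as follows.

- First, we call an index $i$ *free* if $|m_i-m_k|\le r_i+w$. Every other index has the *forced sign* $\operatorname{sign}(m_i-m_k)$.

- Second, we find the largest free index $j$ with $r_j\ge4r_k$, taking $j=0$ if there is none. We extend each vector of $L_j$ to length $k$, using the forced signs where they exist and all combinations of signs for the free indices. The results are the *candidates*.

- Third, we apply the *mean test*. Let $R_k$ be the sum of the radii of the free indices $i>k$. We keep a candidate $\eta$ only if
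$$\Big|\mu_0+\sum_{i\le k}\eta_ir_i+\sum_{i>k,\ i\text{ not free}}\operatorname{sign}(m_i-m_k)\,r_i-m_k\Big|\le w+R_k. \tag{3.1}$$

- Fourth, we *compare* every two remaining candidates, as described below. The list $L_k$ consists of those that fail no test in any comparison.

For a candidate $\eta$ and a set $F\subseteq\{1,\dots,k\}$, put

$$U_F=\sum_{i\in F}\eta_ir_i,\qquad M_F=\sum_{i\in F}\eta_ir_i(m_i-m_k).$$

The candidate passes the *flip test* for $F$ if

$$M_F+w|U_F|+U_F^2\ge0. \tag{3.2}$$

It fails the *swap test* for a pair $\{i,i'\}$ with $m_i<m_{i'}$ if $\eta_i=+1$, $\eta_{i'}=-1$, and $m_{i'}-m_i>|r_i-r_{i'}|$.

To compare two candidates $\eta\ne\eta'$, we take the set $D$ of indices at which they differ, and its two *sides*

$$D^+=\{i\in D:m_i>m_k\},\qquad D^-=\{i\in D:m_i<m_k\}.$$

We apply the following tests to both candidates.

- We apply the flip tests for $D$ and for each one-element subset of $D$.
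- For each non-empty side, let $o$ be an element whose midpoint is farthest from $m_k$. Let $i_1<\dots<i_h$ be the elements of this side with $\eta_i=-\eta_o$. For $s=1,\dots,h$, we apply the swap test for $\{o,i_s\}$ and the flip tests for $\{o,i_s\}$ and $\{o,i_1,\dots,i_s\}$.

Finally, for each $k=0,\dots,n'$, we arrange the indices $i>k$ in increasing order of midpoints. We complete each vector of $L_k$ by every pattern $(-,\dots,-,+,\dots,+)$ in this order, including the constant patterns. We return the largest variance found.

**Theorem 3.1.** *The algorithm $\mathcal S$ returns $\overline{\sigma^2}$ for all interval data.*

**Theorem 3.2.** *Let $\varphi$ be a strong separation rule with $p<1$. On $\varphi$-separated data, $\mathcal S$ takes $O(n^2)$ steps if $p>0$, and $O(n^2\log^2n)$ steps if $p=0$.*

*Comment.* The algorithm does not need to know $\varphi$. The constants in Theorem 3.2 do depend on $\varphi$, and the values given by our proof are large. We make no claim about speed in practice.

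## 4 Third Result: The Exact Narrowing Constants

For $\varphi(r,r')=c(r+r')$, we have $p=c$, and (1.6) becomes $c^2+4c-1\ge0$. The theorems above thus answer the question in the title.

**Corollary 4.1.** *Fix $c>0$, and consider data whose $c$-narrowed intervals are pairwise disjoint. If $c\ge\sqrt5-2$, then $\overline{\sigma^2}$ can be computed in quadratic time. If $c<\sqrt5-2$, then computing $\overline{\sigma^2}$ is NP-hard.*

So the error bounds allowed by Theorem 4.1 of [4] can be multiplied by $\sqrt5+2\approx4.236$, the cube of the golden ratio. Unless P = NP, no larger constant works.

Substituting other rules into (1.6) gives the following table. In each row, the problem is solvable in polynomial time for $c\ge c^*$ and NP-hard for $c<c^*$.

| Lower bound on $\lvert m_i-m_j\rvert$ | Threshold $c^*$ |
|---|---|
| $c\,(r_i+r_j)$ | $\sqrt5-2\approx0.236$ |
| $c\,\sqrt{r_i^2+r_j^2}$ | the positive root of $c^4+2c^3+4c^2+2c=1$, $\approx0.296$ |
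| $c\,\max(r_i,r_j)$ | $1/3$ |
| $c\,\sqrt{r_ir_j}$ | $1/\sqrt2$ |
| $c\,\min(r_i,r_j)$ | $1$ |
| $c\,\lvert r_i-r_j\rvert$ | $1$ |

The last row shows that the constant in the no-subset condition (1.3) is optimal. That condition is an endpoint of a whole curve of optimal conditions: for $0\le p\le1$ and $q\ge0$, the rule $p|r-r'|+q\min(r,r')$ is strong exactly when $q\ge(1-p)^2/(1+p)$.

Theorem 4.2 of [4] allows a bounded number of narrowed intervals to share a point. For that theorem, no constant-factor improvement is possible unless P = NP.

**Theorem 4.2.** *For every fixed $c\in(0,1)$, computing $\overline{\sigma^2}$ is NP-hard for data in which no three $c$-narrowed intervals have a common point.*

## 5 Beyond Variance: What Next?

### 5.1 Finite Population Covariance

The lower bounds carry over to the covariance $C_{xy}$ by the argument used in [4]. Since $|C_{xy}|\le\sigma_x\sigma_y$, the choice $\mathbf y_i=\mathbf x_i$ gives $\overline{C}_{xy}=\overline{\sigma^2}$, and the choice $\mathbf y_i=-\mathbf x_i$ gives $\underline{C}_{xy}=-\overline{\sigma^2}$. Hence, for every weak rule $\varphi$, both endpoints are NP-hard to compute even when both samples are $\varphi$-separated.

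### 5.2 Open Problems

We do not know the exact boundary for covariance. For variance, it would be useful to know whether the time in Theorem 3.2 can be reduced to $O(n\log n)$, and what happens for pairwise conditions outside the class of Section 1.4.

## 6 Proofs

### Proof of Theorem 2.1

1°. As in [4], we reduce from the NP-complete partition problem [5]: given positive integers $s_1,\dots,s_N$, decide whether some signed sum $\sum\pm s_l$ equals $0$. Using widely separated scales to isolate binary choices is a standard device in such reductions (see, e.g., [5, 6]). The new ingredient is the triple used at each scale.

Fix rational numbers $P,\lambda\in(0,1)$, to be chosen in Part 5°. Put $\alpha=(1-P)/2$ and $\beta=(1+P)/2$, so that

$$\alpha+\beta=1,\qquad \beta-\alpha=\beta^2-\alpha^2=P.$$

Consider four *templates*, written as pairs (midpoint, radius):

$$A=(\lambda P,\,1),\quad B=(\lambda\beta,\,\beta),\quad C=(-\lambda\alpha,\,\alpha),\quad O=(0,0).$$

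Each template $(m,r)$ satisfies

$$\lambda Pr\le|m|\le\lambda r. \tag{6.1}$$

Fix a rational $\theta$ with $0<\theta\le(1-\lambda)\alpha^2/5$; in particular, $\theta<1/20$. Put $\delta=\theta^{N+1}/\sum_l s_l$. For $l=1,\dots,N$, *level $l$* consists of the three pairs

$$A_l=\Big(\frac{\lambda P\theta^{2l}}{\theta^l+\delta s_l},\ \theta^l+\delta s_l\Big),\qquad B_l=\theta^lB,\qquad C_l=\theta^lC.$$

Let $Z$ be the sum of these $3N$ midpoints. We add two intervals of radius $0$, at the points $1$ and $-1-Z$. Thus $n=3N+2$ and $\mu_0=0$. The half-widths are $\Delta_i=nr_i$.

The numbers $P,\lambda,\theta$ will depend only on $\varphi$, so the instance can be constructed in polynomial time.

2°. Let us describe the contribution of one level. By (1.1),

$$\sigma^2=V_0+2M-S^2,\qquad\text{where } M=\sum\eta_ir_im_i,\quad S=\sum\eta_ir_i.$$

If level $l$ has signs $\eta_A,\eta_B,\eta_C$, it contributes $M_l$ to $M$ and $S_l+\eta_A\delta s_l$ to $S$, where

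$$M_l=\lambda\theta^{2l}(\eta_AP+\eta_B\beta^2-\eta_C\alpha^2),\qquad S_l=\theta^l(\eta_A+\eta_B\beta+\eta_C\alpha).$$

Call the level *balanced* if $\eta_B=\eta_C=-\eta_A$. In this case $M_l=S_l=0$.

Each of the other six patterns differs from a balanced one in exactly one sign. If this sign belongs to the template $(m,r)$, then $|S_l|=2r\theta^l$ and $|M_l|=2r|m|\theta^{2l}$. By (6.1), an unbalanced level therefore satisfies

$$2M_l\le\lambda S_l^2,\qquad 2\alpha\theta^l\le|S_l|\le2\theta^l. \tag{6.2}$$

3°. Let us show that $\overline{\sigma^2}=V_0$ if a zero signed sum exists, and that $\overline{\sigma^2}\le V_0-\delta^2$ otherwise.

3.1°. If all levels are balanced, then $\sigma^2=V_0-\delta^2\big(\sum_l\eta_{A_l}s_l\big)^2$. The sum is an integer, and every choice of the signs $\eta_{A_l}$ can occur.

3.2°. Otherwise, let $l$ be the first unbalanced level. By (6.2),

$$|S-S_l|\le\frac{2\theta^{l+1}}{1-\theta}+\theta^{N+1}\le4\theta^{l+1},$$

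and hence $S^2\ge S_l^2-16\theta^{2l+1}$. Also by (6.2),

$$2M\le\lambda S_l^2+\frac{4\theta^{2l+2}}{1-\theta^2}\le\lambda S_l^2+\theta^{2l+1}.$$

Using the bound on $\theta$, we get

$$2M-S^2\le-4(1-\lambda)\alpha^2\theta^{2l}+17\theta^{2l+1}\le-3\theta^{2l+1}\le-\delta^2.$$

Together with Part 3.1°, this proves the claim.

3.3°. To handle a fixed accuracy $\varepsilon$, multiply all midpoints and radii by an integer $K$ of polynomial bit length with $K^2\delta^2>2\varepsilon$. The gap between the two cases then exceeds $2\varepsilon$. Separation is unaffected, since $\varphi$ is homogeneous.

4°. Let us show that separation need only be checked on the templates. In this part, $\varphi$ is any rule with $p<1$. We call two pairs $(m,r)$ and $(m',r')$ *strictly separated* if $|m-m'|>\varphi(r,r')$.

After division by $\theta^l$, the pairs $A_l,B_l,C_l$ are within $\theta$ of $A,B,C$ in each coordinate. All pairs of later levels are within $2\theta$ of $O$. By continuity and homogeneity, the following holds once $\theta$ is small enough in terms of $\varphi,P,\lambda$.

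- If two of $A,B,C$ are strictly separated, then so are their copies within each level.
- If each of $A,B,C$ is strictly separated from $O$, then any two pairs from different levels are strictly separated.

All pairs in the levels have $|m_i|\le\theta$ and $r_i\le2\theta$, and $|Z|\le4\theta$. So the two added points are distinct, and their distance from each of these midpoints is at least $1-5\theta>2\theta\ge\varphi(r_i,0)$. Thus they are strictly separated from everything else.

5°. Now let $\varphi$ be weak. This means that $\varphi\big(1,\frac{1+p}2\big)<\frac{1-p}2$, which implies $p<1$. By continuity, we can choose a rational $P\in(p,1)$ for which $\varphi(1,\beta)<\alpha$. Let us check that the templates are strictly separated in the limit case $\lambda=1$.

- The distance between $A$ and $B$ is $\beta-P=\alpha>\varphi(1,\beta)$.
- The distance between $A$ and $C$ is $P+\alpha=\beta$, while
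$$\varphi(1,\alpha)=\varphi_0(1,\alpha)+\gamma\beta\le\frac\beta\alpha\big(\varphi_0(1,\beta)+\gamma\alpha\big)=\frac\beta\alpha\,\varphi(1,\beta)<\beta.$$
- The distance between $B$ and $C$ is $1$, while $\varphi(\beta,\alpha)\le\varphi(1,\alpha)<1$.
- Each of $A,B,C$ satisfies $|m|\ge Pr>pr=\varphi(r,0)$, so it is strictly separated from $O$.

These six strict inequalities still hold for a rational $\lambda<1$ close enough to $1$. We fix such a $\lambda$, and then choose $\theta$ as in Parts 1° and 4°. The data are then strictly $\varphi$-separated, and Part 3° completes the proof. ∎

### Proof of Theorem 3.1

1°. Let $\eta$ be an optimal sign vector, and let $\mu$ be its average. By (1.1), reversing the signs on a set $F$ changes the variance by

$$-4\Big(\sum_{i\in F}\eta_ir_i(m_i-\mu)+U_F^2\Big),\qquad U_F=\sum_{i\in F}\eta_ir_i.$$

Therefore, for every $F$,

$$\sum_{i\in F}\eta_ir_i(m_i-\mu)+U_F^2\ge0. \tag{6.3}$$

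For $F=\{i\}$, this reads $\eta_i(m_i-\mu)\ge-r_i$. In particular,

$$|m_i-\mu|>r_i\quad\text{implies}\quad\eta_i=\operatorname{sign}(m_i-\mu). \tag{6.4}$$

2°. Let us show that $\eta$ passes every swap test. Suppose that $d=m_{i'}-m_i>0$, $\eta_i=+1$, and $\eta_{i'}=-1$. By Part 1°, $\mu-m_i\le r_i$ and $m_{i'}-\mu\le r_{i'}$. We apply (6.3) to $\{i,i'\}$. If $r_{i'}\ge r_i$, it gives

$$r_{i'}d\le(r_{i'}-r_i)(\mu-m_i)+(r_{i'}-r_i)^2\le(r_{i'}-r_i)\,r_{i'}.$$

If $r_i>r_{i'}$, it gives

$$r_id\le(r_i-r_{i'})(m_{i'}-\mu)+(r_i-r_{i'})^2\le(r_i-r_{i'})\,r_i.$$

In both cases $d\le|r_i-r_{i'}|$.

3°. Put $W_0=\mathbb R$. Let us prove by induction on $k$ that $\mu\in W_k$ implies $(\eta_1,\dots,\eta_k)\in L_k$. For $k=0$ this is trivial.

Let $k\ge1$ and $\mu\in W_k$, and let $j<k$ be the index chosen by the algorithm. If $j>0$, then

$$|\mu-m_j|\le w+(r_j+w)=r_j+4r_k\le2r_j.$$

So in all cases $\mu\in W_j$, and $(\eta_1,\dots,\eta_j)\in L_j$.

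By (6.4), every index that is not free has its forced sign in $\eta$. Hence $(\eta_1,\dots,\eta_k)$ is a candidate. Since $|\mu-m_k|\le w$, it passes the mean test, and (6.3) implies (3.2) for every $F$. It passes the swap tests by Part 2°. So it belongs to $L_k$.

4°. Take the largest $k\ge0$ with $\mu\in W_k$. For $i>k$, we have $|m_i-\mu|>2r_i$, so $\eta_i=\operatorname{sign}(m_i-\mu)$ by (6.4). By Part 3°, $\eta$ is one of the vectors examined in the final step. Every vector examined there gives a possible value of the variance, so the algorithm returns $\overline{\sigma^2}$. ∎

### Proof of Theorem 3.2

We must show that the lists are short. The mean test confines the sums $\sum_{i\le k}\eta_ir_i$ to a short interval. The main step, in Parts 3° and 4°, shows that these sums are far from each other once a bounded number of signs is fixed.

1°. Put $a=(1-p)/2$ and $b=(1+p)/2$. Then $a+b=1$, $b-p=a$, and (1.6) says that $\varphi(1,b)\ge a$. We need three consequences of this inequality. There is a constant $q>0$ such that, for $0<r\le R$,

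$$\varphi(R,r)\ge p(R-r)+qr; \tag{6.5}$$

$$\varphi(R,r)\ge(a/b)\,r\quad\text{if } r\le bR; \tag{6.6}$$

$$\varphi(R,r)>R-r\quad\text{if } r>bR. \tag{6.7}$$

1.1°. The function $\varphi_0$ is not identically zero, since otherwise $\varphi(1,b)=pa<a$. By monotonicity and homogeneity, $\varphi_0(1,1)>0$, and

$$\varphi_0(R,r)\ge\max\big(R\,\varphi_0(1,0),\ r\,\varphi_0(1,1)\big)>0.$$

Since $p=\varphi_0(1,0)+\gamma$, we obtain (6.5) with $q=\varphi_0(1,0)$ if this number is positive, and with $q=\varphi_0(1,1)$ otherwise.

1.2°. The function $\varphi$ is non-decreasing in its larger argument. So, for $r\le bR$,

$$\varphi(R,r)\ge\varphi(r/b,r)=(r/b)\,\varphi(1,b)\ge(a/b)\,r.$$

This is (6.6).

1.3°. For (6.7), we may take $R=1$ and $b<r\le1$. Since $\varphi_0(1,b)>0$ and $(1-r)/a<1$,

$$\varphi(1,r)\ge\varphi_0(1,b)+\gamma(1-r)>\frac{1-r}{a}\big(\varphi_0(1,b)+\gamma a\big)\ge1-r.$$

2°. Fix $k\ge1$, and shift the origin so that $m_k=0$. Recall that $w=2r_k$. Call an index $i\le k$ *near* if $|m_i|<pr_i+4w$. Let us show that there are at most $36/q+2$ near indices.

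Consider the near indices with $m_i\ge0$, and let $\rho\ge r_k$ be their smallest radius. For each of them, put $y_i=m_i-pr_i$, so that $y_i<8\rho$. By (6.5), their midpoints are distinct, and $m_i<m_{i'}$ implies $y_{i'}-y_i\ge q\rho$.

Let $f$ be the one with the smallest midpoint, and let $g$ be one with radius $\rho$. Then

$$p(r_f-\rho)\le m_g-m_f\le m_g<p\rho+8\rho.$$

Hence $y_f\ge-pr_f>-10\rho$. All the $y_i$ thus lie in $(-10\rho,8\rho)$, so there are at most $18/q+1$ of them. The same argument applies to the near indices with $m_i\le0$.

3°. Let $\eta\ne\eta'$ be two vectors of $L_k$ that agree on all near indices, and let $D$ be the set where they differ. Then $D=D^+\cup D^-$. Below, $U_F$ and $M_F$ refer to $\eta$.

For $F\subseteq D$, passing from $\eta$ to $\eta'$ reverses the signs of both $U_F$ and $M_F$. Both vectors passed their comparison, so every set $F$ tested in it satisfies

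$$|M_F|\le U_F^2+w|U_F|. \tag{6.8}$$

Each pair $\{o,i_s\}$ has opposite signs, so one of the two vectors has $+1$ at its left midpoint and $-1$ at its right midpoint. The swap test therefore gives

$$|m_o-m_{i_s}|\le|r_o-r_{i_s}|. \tag{6.9}$$

We claim that, if $D^+\neq\emptyset$, then

$$|U_{D^+}|\ge3w,\qquad \operatorname{sign}(U_{D^+})\,M_{D^+}\ge4w|U_{D^+}|, \tag{6.10}$$

and that, if $D^-\ne\emptyset$, then

$$|U_{D^-}|\ge3w,\qquad \operatorname{sign}(U_{D^-})\,M_{D^-}\le-4w|U_{D^-}|. \tag{6.11}$$

Separation, nearness, and conditions (6.8) and (6.9) are unchanged by the reflection $m_i\mapsto-m_i$. So it suffices to prove (6.10).

Let $o$ and $J=\{i_1,\dots,i_h\}$ be the indices used in the comparison for the side $D^+$. Exchanging $\eta$ and $\eta'$ if necessary, we assume that $\eta_o=+1$. Rescaling all midpoints and radii (and hence $w$), we assume that $r_o=1$.

3.1°. No index of $D^+$ is near, and (6.8) holds for one-element sets. Hence

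$$pr_i+4w\le m_i\le r_i+w\quad\text{for all } i\in D^+. \tag{6.12}$$

In particular, $r_i\ge3w$. If $J$ is empty, then all signs on $D^+$ are $+1$, and (6.10) follows. From now on, let $J\ne\emptyset$.

3.2°. Let us show that, for $i,i'\in D^+$,

$$m_i\le m_{i'}\quad\text{implies}\quad r_{i'}>br_i. \tag{6.13}$$

Suppose that $r_{i'}\le br_i$. Then $i\neq i'$, and (6.12) gives

$$m_{i'}-m_i<r_{i'}-pr_i\le(1-p/b)\,r_{i'}=(a/b)\,r_{i'}.$$

This contradicts separation and (6.6).

3.3°. Every $i\in J$ has $r_i\le b$. Indeed, $r_o>br_i$ by (6.13). If we also had $r_i>br_o$, then (6.7) would give $m_o-m_i>|r_o-r_i|$, contrary to (6.9).

3.4°. Let $e$ be the element of $J$ with the largest midpoint. Put $m=m_e$ and $d=m_o-m>0$.

Consider a tested set $F=\{o\}\cup J'$ with $J'\subseteq J$, and put $t=U_F=1-\sum_{i\in J'}r_i$. Then $M_F\ge m_o-(1-t)m=d+tm$, so (6.8) gives

$$d+tm\le t^2+w|t|.$$

This inequality keeps $t$ away from zero on both sides.

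- If $t\ge0$, then $t\,(t-(m-w))\ge d>0$. Thus $t>m-w\ge3w$, and completing the square gives
$$t\ge\frac{m-w}2+\sqrt d. \tag{6.14}$$
- If $t<0$, then $t\,(t-(m+w))\ge d$, and completing the square gives
$$t\le\frac{m+w}2-\sqrt d. \tag{6.15}$$

So a non-negative value of $t$ and a negative value of $t$ differ by at least $2\sqrt d-w$.

3.5°. Let us show that every $i\in J$ has $r_i<2\sqrt d-w$.

For $J'=\{i\}$, we have $t=1-r_i>0$ by Part 3.3°. So (6.14) gives $1-r_i\ge\sqrt d$. Applying this to $e$ and using (6.5), we get

$$d\ge p(1-r_e)\ge p\sqrt d,$$

that is, $\sqrt d\ge p$. Consequently, $r_i\le1-p=2a$ for every $i\in J$.

Next, by (6.6), Part 3.3°, and (6.13),

$$d\ge(a/b)\,r_e>ar_i\ge r_i^2/2.$$

Since $w\le r_i/3$, it follows that $r_i+w\le\frac43r_i<\sqrt2\,r_i<2\sqrt d$, as required.

3.6°. Put $t_s=1-r_{i_1}-\dots-r_{i_s}$ for $s=0,\dots,h$. Each $t_s$ comes from a tested set, and $t_0=1$. By Parts 3.4° and 3.5°, a single step is too short to lead from a non-negative value to a negative one. Hence all $t_s$ are non-negative, and Part 3.4° gives $t_h>3w$.

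All elements of $D^+\setminus J$ have sign $+1$, so $U_{D^+}\ge t_h>3w$. Moreover, $4w\le m_i\le m_o$ on $D^+$, so

$$M_{D^+}-4wU_{D^+}=\sum_{i\in D^+}\eta_ir_i(m_i-4w)\ge t_h\,(m_o-4w)\ge0.$$

This proves (6.10).

4°. Let us deduce that $|U_D|\ge3w$.

If one side is empty, or if $U_{D^+}$ and $U_{D^-}$ have the same sign, this follows at once from (6.10) and (6.11). If they have opposite signs, then $M_{D^+}$ and $M_{D^-}$ have the same sign, and

$$|M_D|\ge4w\big(|U_{D^+}|+|U_{D^-}|\big)>4w|U_D|.$$

Now (6.8) for $F=D$ gives $U_D^2>3w|U_D|$. Thus $U_D\neq0$ and $|U_D|>3w$.

5°. We can now bound the length of $L_k$. By Part 4°, distinct vectors of $L_k$ with the same near signs have sums $\sum_{i\le k}\eta_ir_i$ that differ by $2|U_D|\ge6w$. By (3.1), all these sums lie in one interval of length $2(w+R_k)$. With Part 2°, this gives

$$|L_k|\le2^{36/q+2}\Big(1+\frac{w+R_k}{3w}\Big). \tag{6.16}$$

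It remains to estimate $R_k$. The free indices $i>k$ have $r_i\le r_k$ and $|m_i|\le3r_k$.

- Let $p>0$, and put $\kappa=\min(p,q)$. By (6.5), the distance between consecutive midpoints is at least $\kappa$ times either radius. Summing over consecutive pairs, we get $R_k\le r_k+6r_k/\kappa$.
- Let $p=0$. Among any $s\ge2$ of these indices, two have midpoints within $6r_k/(s-1)$ of each other. By (6.5), the $s$-th largest radius is therefore at most $6r_k/(q(s-1))$. Summing over $s$, we get $R_k\le r_k+6r_k(1+\ln n)/q$.

Let $\Lambda$ be the largest length of a list. By (6.16), $\Lambda=O(1)$ if $p>0$, and $\Lambda=O(\log n)$ if $p=0$.

6°. Finally, we count the steps. At stage $k$, the free indices $i$ with $j<i\le k$ satisfy $r_k\le r_i<4r_k$, by the choice of $j$. Their midpoints are within $6r_k$ of $m_k$ and at least $qr_k$ apart. There are thus at most $12/q+1$ of them, and so there are $O(\Lambda)$ candidates.

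Forming a candidate and applying the mean test take $O(n)$ steps. With running sums, each comparison also takes $O(n)$ steps. All stages together therefore take $O(n^2\Lambda^2)$ steps.

In the final step, consecutive completions differ in one sign, so (1.1) can be updated in constant time. This step takes $O(n^2\Lambda)$ operations, and sorting takes $O(n\log n)$.

The total is $O(n^2\Lambda^2)$, which gives the stated bounds. All numbers used are linear or quadratic expressions in the inputs, so their bit lengths are polynomial as well. ∎

### Proof of Theorem 4.2

We use the construction from the proof of Theorem 2.1, with rational $P,\lambda\in(0,1)$ such that $\lambda P>c$. Parts 1°–3° of that proof hold for any such parameters.

Let $\varphi(r,r')=c(r+r')$. For this rule, strict separation means that the $c$-narrowed intervals are disjoint.

By (6.1), each of $A,B,C$ has $|m|>cr$. So the $c$-narrowed intervals of $A$ and $B$ lie strictly to the right of $0$, and that of $C$ lies strictly to the left. Thus all pairs of templates, except possibly $\{A,B\}$, are strictly separated.

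By Part 4° of that proof, for small enough $\theta$, the only $c$-narrowed intervals that can meet are those of $A_l$ and $B_l$ with the same $l$. Hence no three of them have a common point. ∎

## References

[1] R. Aló, M. Beheshti, and G. Xiang, *Computing Variance under Interval Uncertainty: A New Algorithm and Its Potential Application to Privacy in Statistical Databases*, Technical Report UTEP-CS-06-12, University of Texas at El Paso, 2006.

[2] M. Černý and M. Hladík, "The complexity of computation and approximation of the t-ratio over one-dimensional interval data", *Computational Statistics and Data Analysis*, 2014, Vol. 80, pp. 26–43.

[3] E. Dantsin, V. Kreinovich, A. Wolpert, and G. Xiang, "Population Variance under Interval Uncertainty: A New Algorithm", *Reliable Computing*, 2006, Vol. 12, No. 4, pp. 273–280.

[4] S. Ferson, L. Ginzburg, V. Kreinovich, L. Longpré, and M. Aviles, "Exact Bounds on Finite Populations of Interval Data", *Reliable Computing*, 2005, Vol. 11, No. 3, pp. 207–233.

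[5] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*, W. H. Freeman, 1979.

[6] R. M. Karp, "Reducibility among combinatorial problems", In: R. E. Miller and J. W. Thatcher (eds.), *Complexity of Computer Computations*, Plenum Press, 1972, pp. 85–103.

[7] G. L. Nemhauser and Z. Ullmann, "Discrete dynamic programming and capital allocation", *Management Science*, 1969, Vol. 15, No. 9, pp. 494–505.

[8] M. Rada, M. Černý, and O. Sokol, *The NP-hard problem of computing the maximal sample variance over interval data is solvable in almost linear time with high probability*, arXiv:1905.07821.

[9] G. Xiang, M. Ceberio, and V. Kreinovich, "Computing Population Variance and Entropy under Interval Uncertainty: Linear-Time Algorithms", *Reliable Computing*, 2007, Vol. 13, No. 6, pp. 467–488.

[10] G. Xiang, S. A. Starks, V. Kreinovich, and L. Longpré, *New Algorithms for Statistical Analysis of Interval Data*, Technical Report UTEP-CS-04-04b, University of Texas at El Paso, 2004.
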